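# Fisher Information and the Cramér–Rao Bound for Real Parameters after Complex Random Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how random complex compression from $n$ to $m$ samples affects the Cramér–Rao bound (CRB) for $p$ real parameters in the mean of a proper complex normal vector. The known matrix beta law describes a Hermitian Gram matrix, whereas the Fisher information for real parameters is proportional to its real part. The loss then depends on the signal model, through $\lfloor p/2\rfloor$ Kähler angles. We show that these angles have a determinantal law after compression. For $m\ge p$, this gives exact formulas for the mean and the Mellin transform of the compressed CRB. We also show that the dependence on the model is worth at most one measurement. For every model, the ratio of the CRBs before and after compression lies stochastically between the beta laws $B(m-p/2,n-m)$ and $B(m-p/2+1,n-m)$. The upper law is attained exactly when the tangent space of the model is a complex subspace.

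**Index Terms:** Cramér–Rao bound, compressed sensing, Fisher information, Kähler angles, matrix beta distribution, stochastic order.

## I. Introduction

Arrays, radars and communication receivers record complex samples, but they usually estimate real quantities such as angles, delays and frequencies. When the noisy samples pass through a random linear compressor, the designer needs to know how much the CRB on these quantities grows.

Pakrooh, Pezeshki, Scharf, Cochran and Howard [1] studied compressors whose distribution is right-unitarily invariant. They worked with the Hermitian matrix $G^HG/\sigma^2$, where $G$ is the Jacobian of the mean, and showed that its compressed version, once normalized, has a complex matrix beta law. The corresponding ratio of CRBs is $B(m-p+1,n-m)$, whatever the model. That Hermitian matrix is the Fisher information of $p$ complex parameters which enter the mean holomorphically. For real parameters, including the directions of arrival in the example of [1], the Fisher information is twice its real part [2]. Taking the real part destroys the symmetry behind the beta law.

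This raises the question we answer here: *What is the distribution of the compressed CRB when the parameters are real, and how much of its universality survives?* Section III gives bounds that hold for all models and identifies the best models. It shows that a real parameter costs half a measurement, and that the mean CRB is inflated by a factor between $\frac{2n-p}{2m-p}$ and $\frac{2n-p}{2m-p-1}$. Section IV gives the exact distribution for each model at finite $n$.

Other work on compressed Fisher information includes [3]–[7]. Nielsen *et al.* [3] compute its mean. Ramasamy *et al.* [4] treat real parameters and obtain multiplicative bounds from isometry properties. The exact identities in [5]–[7] concern a compressor and unknowns over the same field.

The angles we use also occur in tests of whether a complex Wishart matrix has real covariance. Khatri [8] treats the null case, Carter *et al.* [9] derive the law of the likelihood ratio for a noncentrality of rank two, and Andersson and Perlman [10] study the maximal invariant. Kieburg *et al.* [11] find determinantal laws for real congruences of antisymmetric matrices. Mean volumes of projections onto random complex subspaces are studied in Hermitian integral geometry [12], [13]. To our knowledge, none of these works gives the law of the CRB in the present problem or the bounds of Section III.

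## II. Problem statement

Let $y\sim\mathcal{CN}(x(\theta),\sigma^2I_n)$ with $\theta\in\mathbb R^p$, and let $G=[g_1,\dots,g_p]$ be the Jacobian of $x(\theta)$. We observe $\Phi y$, where the known matrix $\Phi\in\mathbb C^{m\times n}$ has rank $m$ and is drawn from a right-unitarily invariant distribution. The projector $P=\Phi^H(\Phi\Phi^H)^{-1}\Phi$ is then uniformly distributed. With $\Sigma=G^HG$ and $\hat\Sigma=G^HPG$, the Fisher information matrices before and after compression are

$$
J=\frac{2}{\sigma^2}\operatorname{Re}\Sigma,\qquad \hat J=\frac{2}{\sigma^2}\operatorname{Re}\hat\Sigma. \tag{1}
$$

Throughout we assume $J\succ0$, $2\le p\le 2m$ and $m<n$. We study

$$
W=J^{-1/2}\hat JJ^{-1/2},\qquad R=\frac{(J^{-1})_{11}}{(\hat J^{-1})_{11}}.
$$

By a linear change of parameters, results for $R$ apply to the CRB of any real linear combination of the $\theta_j$.

We regard $\mathbb C^n$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}u^Hv$. Orthogonality, distances and dimensions refer to this structure. Let $V$ be the real span of $g_1,\dots,g_p$, let $V_0$ be that of $g_2,\dots,g_p$, and let $h\in V$ be a unit vector orthogonal to $V_0$. The geometric form of the CRB [14] gives

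$$
R=\operatorname{dist}^2(Ph,PV_0)=\|Qh\|^2, \tag{2}
$$

where $Q$ is the real orthogonal projector onto $\operatorname{range}(P)\cap V_0^\perp$.

Put $r=\lfloor p/2\rfloor$. A real change of parameters brings $\Sigma$ to the form

$$
\Sigma=I+\mathrm iK,\qquad K=\bigoplus_{j=1}^r\begin{pmatrix}0&k_j\\-k_j&0\end{pmatrix},\qquad 1\ge k_1\ge\dots\ge k_r\ge0, \tag{3}
$$

with a zero row and column appended to $K$ when $p$ is odd. The $k_j$ are the cosines of the *Kähler angles* of $V$ [12]. They all vanish when $\Sigma$ is real. The space $V$ is a complex subspace exactly when $p$ is even and they all equal one.

The law of $\hat\Sigma$ depends on $G$ only through $\Sigma$, so in the coordinates (3) the law of $W$ depends only on the $k_j$. This dependence is nontrivial. Writing $g_2=\mathrm ik_1g_1+\sqrt{1-k_1^2}\,e$ with $e^Hg_1=0$ and $\|e\|=1$, we find

$$
E[W_{12}^2]=\frac{1-k_1^2}{2}\,E|g_1^HPe|^2=(1-k_1^2)\frac{m(n-m)}{2n(n^2-1)}.
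$$

**Remark 1:** As in [1], noise enters our model before the compressor. In [4] it enters afterwards, and the Fisher information is proportional to $\operatorname{Re}(G^H\Phi^H\Phi G)$. Lemma 2 below gives sharp bounds for that model when $\Phi$ is Gaussian.

## III. Bounds on the distribution of the CRB after compression

We write $X\le_{st}Y$ if $\Pr(X>x)\le\Pr(Y>x)$ for all $x$. Both $\chi^2_0$ and $B(0,\cdot)$ denote the point mass at zero. Let $Z_{M\times N}$ denote a matrix whose entries have i.i.d. $N(0,1)$ real and imaginary parts.

By unitary invariance we may take $h=e_1$. Every vector of $V_0$ then has a purely imaginary first coordinate, so

$$
V_0=V_1\oplus\mathbb Rv,\qquad V_1\subset\{0\}\times\mathbb C^{n-1},\qquad v=(\mathrm i\kappa,v'), \tag{4}
$$

with $\dim V_1=p-2$ and $\kappa\in\mathbb R$. When $\kappa\ne0$, the images of $h$ and $v$ under a Gaussian matrix are dependent, although $h\perp v$. The dependence is through a skew-symmetric map, and the next lemma shows that dependence of this kind can only help.

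**Lemma 1:** Let $g$ be a standard normal vector in a real Euclidean space. Let $\Pi$ be an orthogonal projector of rank $q+1$, let $\Lambda$ be skew-symmetric, and let $\mu$ be a fixed vector. Then

$$
\operatorname{dist}^2\big(\Pi g,\ \mathbb R\,\Pi(\mu+\Lambda g)\big)\ge_{st}\chi^2_q .
$$

*Proof.* By conditioning on $g-\Pi g$ and absorbing it into $\mu$, we reduce to $\Pi=I$ on $\mathbb R^{q+1}$. Let $\zeta(g)$ be the length of the projection of $g$ onto $\mathbb R(\mu+\Lambda g)$. Since $\langle g,\mu+\Lambda g\rangle=\langle g,\mu\rangle$, for $c>0$ the set $\{\zeta>c\}$ is the union of

$$
C_\pm=\{g:\ \pm\langle g,\mu\rangle>c\,\|\mu+\Lambda g\|\}.
$$

Each $C_\pm$ is open and convex. It misses the ball of radius $c$ about the origin, because $\zeta(g)\le\|g\|$. By separation, it lies in a half-space $\{\langle g,e_\pm\rangle>c\}$ with $\|e_\pm\|=1$.

Given $\|g\|$, the vector $g$ is uniform on a sphere. With $g^{(1)}$ its first coordinate, it follows that

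$$
\Pr\big(\zeta>c\ \big|\ \|g\|\big)\le\Pr\big(|g^{(1)}|>c\ \big|\ \|g\|\big).
$$

Hence $\|g\|^2-\zeta^2\ge_{st}\|g\|^2-(g^{(1)})^2\sim\chi_q^2$. ∎

**Lemma 2:** Let $h$ and $V_0$ be as above, in any space $\mathbb C^N$. If $Z=Z_{M\times N}$ and $2\le p\le2M$, then

$$
\chi^2_{2M-p+1}\le_{st}\operatorname{dist}^2(Zh,ZV_0)\le_{st}\chi^2_{2M-p+2}. \tag{5}
$$

In particular, $Z$ is almost surely injective on any fixed real subspace of dimension at most $2M$.

*Proof.* We use induction on $p$; injectivity is clear in dimensions zero and one. Write $Z=[g,Z']$, use (4), and condition on $Z'$. By the induction hypothesis, the projector $\Pi$ onto $(Z'V_1)^\perp$ has rank $2M-p+2$. The distance in (5) is the distance from $\Pi g$ to $\mathbb R\,\Pi(Z'v'+\kappa\,\mathrm ig)$. It is at most $\|\Pi g\|$. Since multiplication by $\mathrm i$ is skew-symmetric, Lemma 1 gives the lower bound. The distance is therefore almost surely positive, which proves injectivity on $V$. ∎

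It follows that $\hat J$ is almost surely invertible and that $Q$ has rank $2m-p+1$.

We now turn to $R$. Its law is the same for all invariant compressors, so take $\Phi=Z_{m\times n}=[\phi,Z']$ and set $S=Z'Z'^H$. Multiplying $\Phi$ on the left by $S^{-1/2}$ does not change $P$. The matrix $\Psi=S^{-1/2}Z'$ has orthonormal rows and is independent of $(S,\phi)$. The vector $S^{-1/2}\phi$ is unitarily invariant, and its squared norm has the Hotelling law $\chi^2_{2m}/\chi^2_{2(n-m)}$. We may therefore assume that

$$
\Phi=[\,g,\ \rho\Psi\,],
$$

where $g=Z_{m\times1}$, $\rho^2\sim\chi^2_{2(n-m)}$ and $\Psi$ are independent.

A vector $w=\Phi^H\eta$ satisfies

$$
\langle w,h\rangle=\langle\eta,g\rangle,\qquad \|w\|^2=\langle\eta,g\rangle^2+\langle\eta,\mathrm ig\rangle^2+\rho^2\|\eta\|^2 .
$$

By (2), $R$ is the maximum of $\langle w,h\rangle^2/\|w\|^2$ over such vectors with $w\perp V_0$. Thus

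$$
\frac{R}{1-R}=\max\left\{\frac{\langle\eta,g\rangle^2}{\rho^2\|\eta\|^2+\langle\eta,\mathrm ig\rangle^2}:\ \eta\ne0,\ \ \eta\perp\Psi V_1,\ \ \eta\perp\rho\Psi v'+\kappa\,\mathrm ig\right\}. \tag{6}
$$

Let $\Pi$ be the projector onto $(\Psi V_1)^\perp$. Its rank is $2m-p+2$ by Lemma 2. Dropping the last constraint in (6) and the last term of the denominator gives

$$
\frac{R}{1-R}\le\frac{\|\Pi g\|^2}{\rho^2}\sim\frac{\chi^2_{2m-p+2}}{\chi^2_{2(n-m)}}. \tag{7}
$$

For a lower bound, let $\Pi'$ be the projector onto $(\Psi V_1+\mathbb R\Psi v')^\perp$, which has rank at least $2m-p+1$. Every nonzero $\eta$ in its range that is orthogonal to $\mathrm ig$ is admissible in (6). Lemma 1, applied conditionally on $(\Psi,\rho)$, then yields

$$
\frac{R}{1-R}\ge\frac{\operatorname{dist}^2(\Pi'g,\ \mathbb R\,\Pi'\mathrm ig)}{\rho^2}\ge_{st}\frac{\chi^2_{2m-p}}{\chi^2_{2(n-m)}}. \tag{8}
$$

In both (7) and (8), the two chi-squared variables are independent.

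The two sides of (7) have the same law exactly when they are almost surely equal. This happens exactly when $\eta=\Pi g$ is admissible and orthogonal to $\mathrm ig$, that is, when

$$
\langle\Pi g,\mathrm ig\rangle=0\quad\text{and}\quad\langle\Pi g,\Psi v'\rangle=0\qquad\text{almost surely.}
$$

The first condition says that $\Pi$ commutes with $\mathrm i$, so that $\Psi(\mathrm iV_1)=\Psi V_1$. The second says that $\Psi v'\in\Psi V_1$. By Lemma 2, $\Psi$ is almost surely injective on $V_1+\mathbb Ru$ for each fixed $u$. The conditions are therefore equivalent to $\mathrm iV_1=V_1$ and $v'\in V_1$. Together these say that $V=\mathbb Ch\oplus V_1$ is a complex subspace. We have proved the following.

**Theorem 1:** For every model with $2\le p\le2m$ real parameters,

$$
B\!\left(m-\tfrac p2,\ n-m\right)\ \le_{st}\ R\ \le_{st}\ B\!\left(m-\tfrac p2+1,\ n-m\right). \tag{9}
$$

The ratio $R$ has the law on the right if and only if $V$ is a complex subspace.

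**Remark 2:** The lower law in (9) with $m+1$ measurements dominates the upper law with $m$ measurements. Hence, for any tolerated CRB loss and any confidence level, the numbers of measurements needed by two models with the same $n$ and $p$ differ by at most one.

The lower bound can be sharpened for moments. Let $U\in\mathbb C^{m\times n}$ have uniformly distributed orthonormal rows, so that we may take $P=U^HU$. The polar decomposition of $Z_{m\times n}$ shows that

$$
Z_{m\times n}^HZ_{m\times n}\ \overset{d}{=}\ (Z_{n\times m}U)^H(Z_{n\times m}U), \tag{10}
$$

with $Z_{n\times m}$ independent of $U$. Gaussian compression is thus equivalent to compression by $U$ followed by a Gaussian map with $n$ rows.

The squared distance in (5), with $M=m$, therefore has the law of a product $RR'$, where $R'$ is the factor contributed by the second map. The upper bound of Lemma 2, with $M=n$, gives $R'\le_{st}\chi^2_{2n-p+2}$ conditionally on $U$. The lower bound, with $M=m$, gives $RR'\ge_{st}\chi^2_{2m-p+1}$. Consequently, for $s>0$,

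$$
E[R^{-s}]\;E\big[(\chi^2_{2n-p+2})^{-s}\big]\le E\big[(\chi^2_{2m-p+1})^{-s}\big].
$$

The quotient of the two chi-squared moments is a beta moment. Combining this with the upper bound in (9), applied to every linear combination of the parameters, we obtain the following.

**Theorem 2:** Let $\beta\sim B(m-\frac{p-1}2,\ n-m+\frac12)$. Then $E[R^{-s}]\le E[\beta^{-s}]$ for $0<s<m-\frac{p-1}{2}$. If $2m\ge p+2$, then

$$
\frac{2n-p}{2m-p}\,J^{-1}\ \preceq\ E[\hat J^{-1}]\ \preceq\ \frac{2n-p}{2m-p-1}\,J^{-1}. \tag{11}
$$

**Remark 3:** The left side of (11) is attained when $V$ is complex. The right side is sharp to within a factor $1+1/(2n-p-1)$. To see this, fix $V_0$ and draw $h$ uniformly from the unit sphere of $V_0^\perp$. Then (2) gives $R\sim B(m-\frac{p-1}2,n-m)$, so some model has $E[R^{-1}]\ge\frac{2n-p-1}{2m-p-1}$. Both ends of (5) are attained, the left when $\kappa=0$ and the right when $V$ is complex.

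## IV. Exact distributions after compression

In this section we assume $m\ge p$.

### A. The Kähler angles

Suppose first that $1>k_1>\dots>k_r>0$, and put $t_j=\operatorname{artanh}k_j$. Then $\Sigma\succ0$, and $\hat\Sigma\succ0$ almost surely. Define $\hat t_j$ from $\hat\Sigma$ in the same way, and put $\hat\delta=\det\hat\Sigma/\det\Sigma$. By (3), $\det\operatorname{Re}\Sigma=\det\Sigma\,\prod_j\cosh^2t_j$, and hence

$$
\det W=\hat\delta\,\prod_{j=1}^r\frac{\cosh^2\hat t_j}{\cosh^2t_j}. \tag{12}
$$

Our aim is the joint law of $(\hat\delta,\hat t)$.

Let $\pi_\nu$ be the irreducible polynomial representation of $GL(p,\mathbb C)$ with highest weight $\nu_1\ge\dots\ge\nu_p\ge0$. For $Z=Z_{M\times p}$ with $M\ge p$, Schur's lemma shows that $E[\pi_\nu(Z^HZ)]$ is a scalar matrix. Evaluating it on a highest weight vector with the Bartlett decomposition gives the scalar $\prod_l2^{\nu_l}(M-l+1)_{\nu_l}$, where $(\cdot)_{\nu_l}$ is a rising factorial. Applying this to both sides of (10), we find

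$$
E[\pi_\nu(\hat\Sigma)]=c_\nu\,\pi_\nu(\Sigma),\qquad c_\nu=\prod_{l=1}^p\frac{(m-l+1)_{\nu_l}}{(n-l+1)_{\nu_l}}=\prod_{l=1}^p\frac{\mathcal M(\nu_l+p-l)}{\mathcal M(p-l)}. \tag{13}
$$

Here $\mathcal M(s)=E[b^s]$ for $b\sim B(m-p+1,n-m)$, the beta law of [1].

To use (13), we need matrix coefficients of $\pi_\nu$ that depend only on the determinant and the angles. They are supplied by Jantzen's twining character formula, which we state for $GL(p,\mathbb C)$. A bracketed entry of a weight is present only when $p$ is odd.

**Theorem 3** (Jantzen [15], [16])**:** Let $\lambda_1\ge\dots\ge\lambda_r\ge0$ be integers, and let $\pi$ be the irreducible representation with highest weight $(\lambda_1,\dots,\lambda_r,[0],-\lambda_r,\dots,-\lambda_1)$. Let $\Omega$ be the antidiagonal matrix with $\Omega_{l,p+1-l}=(-1)^l$. There is an operator $\Theta$ such that $\Theta\pi(T)=\pi(\Omega T^{-\mathsf T}\Omega^{-1})\Theta$ for all $T\in GL(p,\mathbb C)$, and

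$$
\operatorname{tr}\big[\pi(\operatorname{diag}(d_1,\dots,d_p))\,\Theta\big]=\frac{\det\big[z_j^{2\lambda_l+p+1-2l}-z_j^{-(2\lambda_l+p+1-2l)}\big]_{l,j=1}^r}{\det\big[z_j^{p+1-2l}-z_j^{-(p+1-2l)}\big]_{l,j=1}^r},
$$

where $z_j^2=d_j/d_{p+1-j}$.

Set $\Xi(\Sigma)=\operatorname{tr}[\pi(\Sigma\Omega^{-1})\Theta]$. The intertwining relation gives $\Xi(T\Sigma T^{\mathsf T})=\Xi(\Sigma)$ for all $T\in GL(p,\mathbb C)$. In the basis $(e_{2j-1}\pm\mathrm ie_{2j})/\sqrt2$, suitably ordered, the bilinear form with matrix (3) is antidiagonal. Its entries at $(j,p+1-j)$ and $(p+1-j,j)$ are $1+k_j$ and $1-k_j$. We may thus evaluate $\Xi(\Sigma)$ by Theorem 3 with $z_j^2=(-1)^{p+1}e^{2t_j}$.

Let $\psi=\cosh$ for even $p$ and $\psi=\sinh$ for odd $p$, and define

$$
A_\lambda(t)=\det\big[\psi\big((2\lambda_l+p+1-2l)\,t_j\big)\big]_{l,j=1}^r .
$$

Then $\Xi(\Sigma)=\pm A_\lambda(t)/A_0(t)$, with a sign that does not depend on $t$. For an integer $s\ge\lambda_1$, we have $\det^s\otimes\,\pi=\pi_\nu$ with

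$$
\nu=(s+\lambda_1,\dots,s+\lambda_r,[s],s-\lambda_r,\dots,s-\lambda_1).
$$

Equation (13) therefore gives

$$
E\left[\hat\delta^{\,s}\,\frac{A_\lambda(\hat t)}{A_0(\hat t)}\right]=c_\nu\,\frac{A_\lambda(t)}{A_0(t)}. \tag{14}
$$

We next reproduce these moments with independent variables. Let $b_1,\dots,b_p$ be i.i.d. $B(m-p+1,n-m)$, and put

$$
\delta=b_1\cdots b_p,\qquad \tau_j=t_j+\tfrac12\log\frac{b_{2j-1}}{b_{2j}}.
$$

Expanding $\psi$ into exponentials shows that, for $\alpha\ge\ell/2\ge0$,

$$
E\big[(b_{2j-1}b_{2j})^\alpha\,\psi(\ell\tau_j)\big]=\mathcal M(\alpha+\tfrac\ell2)\,\mathcal M(\alpha-\tfrac\ell2)\,\psi(\ell t_j).
$$

Take $\alpha=s+\frac{p-1}2$ and $\ell=2\lambda_l+p+1-2l$. As $l$ runs from $1$ to $r$, the numbers $\alpha\pm\ell/2$, together with $\alpha$ itself when $p$ is odd, are exactly the $p$ arguments in the numerator of (13). The columns of $A_\lambda(\tau)$ are independent, so

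$$
E\big[\delta^{\,s+(p-1)/2}A_\lambda(\tau)\big]=c_\nu\,A_\lambda(t)\prod_{l=0}^{p-1}\mathcal M(l). \tag{15}
$$

It remains to see that these moments determine the law. Put $\xi_j=\cosh^2t_j$. After division by $\psi((p+1-2r)t_j)$, the $(l,j)$ entry of $A_\lambda(t)$ is a polynomial in $\xi_j$ of exact degree $\lambda_l+r-l$. Hence the ratios $A_\lambda/A_0$ with $\lambda_1\le s$ span the symmetric polynomials in $\xi$ of degree at most $s$ in each variable.

Equations (14) and (15) therefore match all joint moments of the vector

$$
\delta\cdot\big(1,\varepsilon_1(\xi),\dots,\varepsilon_r(\xi)\big),
$$

where $\varepsilon_j$ is the $j$th elementary symmetric polynomial. In (14) this vector is evaluated at $(\hat\delta,\hat t)$. It is bounded by (12), since $\det W\le1$. In (15) it is evaluated at $(\delta,\tau)$, under a signed weight proportional to $\delta^{(p-1)/2}A_0(\tau)$. The vector and the weight are then polynomials in the $b_l$, so they are bounded too. Compactly supported signed measures with equal moments are equal, and the vector determines $\delta$ and the unordered $\xi_j$. This proves the following.

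**Theorem 4:** Let $\varphi(\delta,t)$ be bounded, measurable, symmetric in $t_1,\dots,t_r$, and even in each $t_j$. Then

$$
E[\varphi(\hat\delta,\hat t)]=\frac{E\big[\varphi(\delta,\tau)\,\delta^{(p-1)/2}A_0(\tau)\big]}{A_0(t)\prod_{l=0}^{p-1}\mathcal M(l)}. \tag{16}
$$

**Remark 4:** Let $w$ be the density of $\frac12\log(\beta/\beta')$, where $\beta,\beta'$ are i.i.d. $B(m-\frac{p-1}2,n-m)$. Summing (16) over permutations and sign changes of $\tau$ shows that, on $\hat t_1>\dots>\hat t_r>0$, the density of $\hat t$ is proportional to

$$
A_0(\hat t)\,\det\big[w(\hat t_l-t_j)+(-1)^p\,w(\hat t_l+t_j)\big]_{l,j=1}^r .
$$

The compressed Kähler angles thus form a determinantal ensemble.

Theorem 4 also gives the law of $\det W$, and hence of the volume of the concentration ellipsoid. Put $u_j=\frac{1+k_j}2b_{2j-1}$ and $v_j=\frac{1-k_j}2b_{2j}$. Then

$$
e^{2\tau_j}=\frac{u_j}{v_j},\qquad b_{2j-1}b_{2j}\,\frac{\cosh^2\tau_j}{\cosh^2t_j}=(u_j+v_j)^2 .
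$$

Insert (12) into (16) and take expectations column by column. For real $s\ge0$ we obtain

$$
E[(\det W)^s]=\left(\frac{\mathcal M(r+s)}{\mathcal M(r)}\right)^{p-2r}\frac{\det D(s)}{\det D(0)}, \tag{17}
$$

where $D(s)$ is the $r\times r$ matrix with entries

$$
D_{lj}(s)=E\Big[(u_j+v_j)^{2s}\big(u_j^{p-l}v_j^{l-1}+(-1)^pu_j^{l-1}v_j^{p-l}\big)\Big].
$$

Differentiating at $s=0$ gives

$$
f(k):=E[\log\det W]=\operatorname{tr}\big[D(0)^{-1}D'(0)\big]+(p-2r)\frac{\mathcal M'(r)}{\mathcal M(r)}. \tag{18}
$$

The determinant $\det W$ is a product of $p$ ratios of the form (2), one for each of the nested submodels with $1,\dots,p$ parameters. The first is $B(m,n-m)$, and Theorem 1 controls the others. Thus $\log\det W$ is uniformly integrable over all models. It follows that $f$ is bounded and continuous, and (18) determines it by continuity when some $k_j$ coincide or equal $0$ or $1$.

### B. The CRB

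We now show that $f$ determines the whole law of $R$. For $z\in\mathbb C^n\setminus V_0$, let $F(z)$ be the value of $f$ at the Kähler cosines of $V_0+\mathbb Rz$. Let $Q_0$ be the projector onto $V_0^\perp$, and put $a=m-\frac{p-1}2$. The ranks of $Q$ and $Q_0$ are $2a\ge3$ and $2(a+n-m)$, and neither projector depends on $z$.

For the model $V_0+\mathbb Rz$, the determinant $\det W$ equals $\|Qz\|^2/\|Q_0z\|^2$ times the corresponding determinant for $V_0$. Therefore

$$
E\big[\log\|Qz\|^2\big]=\log\|Q_0z\|^2+F(z)+\text{const}. \tag{19}
$$

For $0<s<1$ and $\gamma\sim\mathcal{CN}(0,I_n)$, define a multiple of the fractional Laplacian by

$$
(\mathcal L_su)(z)=\frac{s\sin\pi s}{\pi}\int_0^\infty\big(E[u(z+\sqrt\omega\,\gamma)]-u(z)\big)\,\omega^{-1-s}\,d\omega .
$$

For any real orthogonal projector $\Pi$ of rank $d\ge3$,

$$
\mathcal L_s\log\|\Pi z\|^2=\frac{\Gamma(d/2)}{\Gamma(d/2-s)}\,\|\Pi z\|^{-2s}. \tag{20}
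$$

Indeed, the integrand is nonnegative because $\log\|\Pi z\|^2$ is subharmonic. By rotation and scaling, the left side is a constant times $\|\Pi z\|^{-2s}$. To find the constant, average over $z\sim\mathcal{CN}(0,I_n)$. The left side becomes $\frac{s\sin\pi s}\pi\int_0^\infty\omega^{-1-s}\log(1+\omega)\,d\omega=1$, while $E\|\Pi z\|^{-2s}=\Gamma(d/2-s)/\Gamma(d/2)$.

Apply $\mathcal L_s$ to (19) at $z=h$. Nonnegativity lets us exchange it with the expectation over $Q$, and $E[R^{-s}]$ is finite by Theorem 2. With (2) and (20), this gives the following.

**Theorem 5:** For every model with $2\le p\le m<n$, and for $0<s<1$,

$$
E[R^{-s}]=\frac{\Gamma(a-s)}{\Gamma(a)}\left[\frac{\Gamma(a+n-m)}{\Gamma(a+n-m-s)}+(\mathcal L_sF)(h)\right]. \tag{21}
$$

A Mellin transform on an interval determines a law, so (18) and (21) determine the distribution of $R$. The first term of (21) is the transform of $B(m-\frac{p-1}2,n-m)$. The second term carries all the dependence on the model.

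The mean CRB has a simpler form. Use the coordinates (3), with distinct $k_j\in(0,1)$. Rotations within each coordinate plane preserve $\Sigma$, so

$$
E[W^{-1}]=\operatorname{diag}(c_1,c_1,\dots,c_r,c_r,[c_0]).
$$

The ordinary Laplacian satisfies $\Delta\log\|\Pi z\|^2=2(d-2)\|\Pi z\|^{-2}$ in the sense of distributions. Apply it to (19), with $h$ a column of $G$ belonging to the $j$th block and $V_0$ the span of the other columns. Near $h$, the function $F$ is smooth by (18), and $E\|Qz\|^{-2}$ is continuous by Theorem 2. The resulting identity therefore holds pointwise:

$$
c_j=\frac{2n-p-1+\frac12\Delta F(h)}{2m-p-1}. \tag{22}
$$

To compute $\Delta F(h)$, note that directions in $V$ contribute nothing. Now let $x$ run over an orthonormal basis of $V^\perp$, which has $2n-p$ elements. Replacing $h$ by $h+\epsilon x$ and normalizing changes the entry $K_{hb}$, for each other column $g_b$, to

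$$
\frac{K_{hb}+\epsilon\operatorname{Im}x^Hg_b}{\sqrt{1+\epsilon^2}}.
$$

Moreover, $\sum_x(\operatorname{Im}x^Hg_b)(\operatorname{Im}x^Hg_{b'})=(I+K^2)_{bb'}$, and this matrix is diagonal. Hence

$$
\Delta F(h)=\sum_{b\ne h}\left[(I+K^2)_{bb}\,\frac{\partial^2f}{\partial K_{hb}^2}-(2n-p)K_{hb}\,\frac{\partial f}{\partial K_{hb}}\right].
$$

An entry $\epsilon$ coupling two blocks $j$ and $l$ preserves $k_jk_l$ and adds $\epsilon^2$ to $k_j^2+k_l^2$. An entry coupling block $j$ to the unpaired coordinate adds $\epsilon^2$ to $k_j^2$. Writing $f_j=\partial f/\partial k_j$ and $f_{jj}=\partial^2f/\partial k_j^2$, we obtain for $j\ge1$

$$
\Delta F(h)=(1-k_j^2)f_{jj}-(2n-p)k_jf_j+2\sum_{l\ne j}(1-k_l^2)\frac{k_jf_j-k_lf_l}{k_j^2-k_l^2}+(p-2r)\frac{f_j}{k_j}. \tag{23}
$$

For the unpaired coordinate, $\Delta F(h)=2\sum_l(1-k_l^2)f_l/k_l$. Equations (18), (22) and (23) give $E[\hat J^{-1}]$ exactly, and degenerate angles follow by continuity.

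## V. Numerical results

The numbers below are evaluations of the formulas; no simulation is involved.

Consider first the example of [1]: a uniform line array with $n=128$ and $m=64$, and two sources of known amplitude and phase at electrical angles $0$ and $\pi/n$. Here $p=2$ and $g_1^Hg_2/\|g_1\|^2\approx-0.60+0.57\,\mathrm i$, which gives $k=k_1\approx0.72$. With $b,b'$ i.i.d. $B(m-1,n-m)$ and $X=\frac{1+k}2b+\frac{1-k}2b'$, our formulas reduce to

$$
f(k)=\frac{2E[X\log X]}{E[b]},\qquad E[\hat J^{-1}]=\frac{2n-3+\frac12(1-k^2)f''(k)-(n-1)kf'(k)}{2m-3}\,J^{-1}.
$$

As a check, $f'(1)=\frac1{m-1}-\frac1{n-1}$. The factor at $k=1$ is therefore $\frac{n-1}{m-1}$, the value found in [1] for one complex parameter.

For the array, a second-order expansion about $E[b]$ gives $f(k)\approx f(0)+k^2/252$. The mean inflation is about $2.020$, compared with $2.024$ at $k=0$ and $2.016$ at $k=1$. The Hermitian formula $\frac{n-p}{m-p}$ gives $2.032$.

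The difference becomes large when $p$ is comparable to $m$. The table lists the mean CRB inflation for $n=128$ and $p=12$.

| $m$ | Lower bound in (11) | Upper bound in (11) | Hermitian formula |
|---|---|---|---|
| 8 | 61.0 | 81.3 | not defined |
| 16 | 12.2 | 12.8 | 29.0 |
| 32 | 4.69 | 4.78 | 5.80 |
| 64 | 2.10 | 2.12 | 2.23 |

Suppose that a mean inflation of $10$ is acceptable. By (11), the smallest sufficient number of measurements is $19$ for every model with twelve real parameters. The Hermitian formula would call for $24$.

## VI. Conclusion

For real parameters, the Fisher information after complex random compression has no universal law. Its law depends on the Kähler angles of the model, and these angles have a determinantal distribution after compression. For $m\ge p$ this yields the exact law and mean of the CRB. For all $m\ge p/2$, the CRB ratio lies between two beta laws, so the number of measurements can be chosen to within one from $n$ and $p$ alone. For even $p$, the models with a complex tangent space are exactly the best ones. We have not identified the worst model at finite $n$, but Remark 3 determines its mean loss to within a factor $1+1/(2n-p-1)$.

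## References

[1] P. Pakrooh, A. Pezeshki, L. L. Scharf, D. Cochran, and S. D. Howard, "Analysis of Fisher information and the Cramér–Rao bound for nonlinear parameter estimation after compressed sensing," arXiv:1504.01081, 2015.

[2] S. M. Kay, *Fundamentals of Statistical Signal Processing, Volume I: Estimation Theory*. Prentice-Hall, 1993, ch. 15.

[3] J. K. Nielsen, M. G. Christensen, and S. H. Jensen, "On compressed sensing and the estimation of continuous parameters from noisy observations," in *Proc. IEEE ICASSP*, 2012, pp. 3609–3612.

[4] D. Ramasamy, S. Venkateswaran, and U. Madhow, "Compressive parameter estimation in AWGN," arXiv:1304.7539, 2013.

[5] M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney, "Sparse sketches with small inversion bias," arXiv:2011.10695, 2020.

[6] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096, 2026.

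[7] P. Sao, "Exact limits of random projections for preserving geometry: Distance recovery, nearest-neighbor rankings, and covariance shape in Gaussian models," arXiv:2609.02155, 2026.

[8] C. G. Khatri, "A test for reality of a covariance matrix in a certain complex Gaussian distribution," *Ann. Math. Statist.*, vol. 36, 1965.

[9] E. M. Carter, C. G. Khatri, and M. S. Srivastava, "Nonnull distribution of likelihood ratio criterion for reality of covariance matrix," *J. Multivariate Anal.*, vol. 6, 1976.

[10] S. A. Andersson and M. D. Perlman, "Two testing problems relating the real and complex multivariate normal distributions," *J. Multivariate Anal.*, vol. 15, 1984.

[11] M. Kieburg, P. J. Forrester, and J. R. Ipsen, "Multiplicative convolution of real asymmetric and real anti-symmetric matrices," *Adv. Pure Appl. Math.*, vol. 10, 2019.

[12] H. Tasaki, "Generalization of Kähler angle and integral geometry in complex projective spaces," in *Steps in Differential Geometry*, Debrecen, 2001.

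[13] A. Bernig and J. H. G. Fu, "Hermitian integral geometry," *Ann. of Math.*, vol. 173, 2011.

[14] L. L. Scharf and L. T. McWhorter, "Geometry of the Cramér–Rao bound," *Signal Process.*, vol. 31, no. 3, pp. 301–311, 1993.

[15] J. C. Jantzen, *Darstellungen halbeinfacher algebraischer Gruppen und zugeordnete kontravariante Formen*, Bonner Math. Schriften, no. 67, 1973.

[16] S. Kumar, G. Lusztig, and D. Prasad, "Characters of simplylaced nonconnected groups versus characters of nonsimplylaced connected groups," *Contemp. Math.*, vol. 478, 2009.
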